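# How Many Types of Markov State Abstraction Are There?

Claude

*Autonomous unpublished manuscript*

## Abstract

Hao et al. (2024) compress the state space for off-policy evaluation (OPE) by alternating between two types of Markov state abstraction (MSA), one forward and one backward. This paper asks what other types exist, and answers the question for tabular MDPs with positive transitions. (i) If the abstract states have $n_1,\dots,n_m$ preimages, there are exactly $n_1\cdots n_m$ types. They are the irreducible components of the set of MDPs for which the abstraction is Markov, and we compute their dimensions. The same count holds for weakly lumpable Markov chains. (ii) Each type is either reached by two steps of the alternation or almost never reached at any depth. The alternation is complete exactly when no abstract state has three or more preimages. (iii) A cubic-time algorithm finds the smallest MSA for almost every MDP of every type. (iv) The word "almost" is needed: it is NP-hard to distinguish MDPs with a two-state MSA from MDPs with no nontrivial MSA.

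## 1 Introduction

**Motivation.** A state abstraction is most useful for OPE when the abstract process is again an MDP, because standard estimators can then be applied to it unchanged. Hao et al. (2024) work with two sufficient conditions for this. A *type-I* abstraction is model-irrelevant. A *type-II* abstraction is model-irrelevant for a time-reversed MDP. Their deep state abstraction (DSA) alternates between the two, with the aim of compressing the state as far as the Markov property allows.

Whether DSA can meet this aim depends on whether the list of two types is complete. If it is not, one would like to know how long the full list is, which entries can be reached by more iterations, and whether the rest can be found efficiently.

Types can be counted in an intrinsic way. Fix an abstraction $\phi$. The MDPs for which $\phi$ is Markov form an algebraic set, and any rationally parameterized family of such MDPs lies in one irreducible component of that set. A complete list of such families therefore needs at least one entry for each component. We determine these components, and find that types I and II are two of them.

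**Contributions.**

1. We classify MSAs (Theorem 1). The types are indexed by integer vectors $k$ with $0\le k_x<|\phi^{-1}(x)|$. Type I is the largest index and type II is the smallest. We also obtain the components of the classical set of weakly lumpable chains (Corollary 1).
2. We determine what iteration can reach (Theorem 2). If every $k_x$ is at an end of its range, two steps suffice. For almost every MDP of any other type, DSA cannot merge a single pair of states.
3. We give an $O(|\mathcal A||\mathcal S|^3)$ algorithm that finds the smallest MSA for almost every MDP of every type, and a consistent version that runs on offline data (Theorem 3). In the worst case, the size of the smallest MSA is NP-hard to approximate within any factor below $|\mathcal S|/2$ (Theorem 4).
4. We show that every type is valid for OPE, and that every type except type II generically reduces the distributional shift (Proposition 1).

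**Organization.** Section 2 reviews earlier work and Section 3 fixes notation. Section 4 states the results, Section 5 gives an example, and Section 6 concludes. All proofs are in the Appendix.

## 2 Related work

**State abstraction and OPE.** Model-irrelevance, or bisimulation, is studied by Givan et al. (2003) and Li et al. (2006). Its coarsest instance is computable in polynomial time, while minimizing an approximate version is NP-hard (Even-Dar and Mansour, 2003). Allen et al. (2021) introduced MSAs and gave backward sufficient conditions for them. Pavse and Hanna (2023) showed that abstraction can reduce the variance of marginalized importance sampling. In causal inference, deconfounding scores interpolate between prognostic and balancing scores (D'Amour and Franks, 2021; Clivio et al., 2026). Our intermediate types are similar in spirit, but they must also preserve the Markov property.

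**Lumpability.** Without actions and rewards, types I and II become the two classical sufficient conditions for a function of a Markov chain to be Markov, often called strong and exact lumpability (Burke and Rosenblatt, 1958; Kemeny and Snell, 1960; Rogers and Pitman, 1981; see also Kelly, 1982). It is known that these conditions are not necessary. Two works are closest to ours.

- Gurvits and Ledoux (2005) characterize weak lumpability through invariant subspaces, and obtain a polynomial-time test for a *given* partition. Lemma 1 below is their criterion with actions and rewards added.
- Crane et al. (2024) study random walks on a finite group, lumped to cosets. They express the weakly lumping walks as a union of subalgebras and determine when that union is irredundant. They also construct lumpings by combining the exact and strong conditions, as we do in Theorem 2(a). We borrow their term "stable space".

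To our knowledge, the components for general chains and MDPs have not been determined. Neither has the generic or worst-case complexity of *finding* the partition.

**Linear realization.** Our algorithm computes the reachable and unobservable subspaces of Kalman (1963) and Schützenberger (1961), which also underlie predictive state representations (Littman et al., 2001). Those constructions return linear features. To get a partition of the states, we read the zero pattern of orthogonal projectors, an idea from subspace clustering (Costeira and Kanade, 1998).

## 3 Preliminaries

### 3.1 Data, policy and value

**Data.** Let $\mathcal S=\{1,\dots,n\}$, and let $\mathcal A$ be a finite action set containing at least two actions, labelled $1$ and $2$. An MDP is a tuple $\theta=(P_a,r_a)_{a\in\mathcal A}$ of transition matrices and mean reward vectors. Distributions are row vectors and functions are column vectors. For a behavior policy $b$, put $B_a=\operatorname{diag}(b(a|\cdot))$ and $P^b=\sum_aB_aP_a$. The data consist of $N$ independent trajectories of length $T$, with rewards bounded in absolute value by $R_{\max}$.

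**Assumption 1 (Positivity and stationarity).** All entries of $P_a$ and $b$ are positive. The initial distribution is the stationary distribution $\mu$ of $P^b$.

Let $\Theta$ be the set of MDPs with positive transitions. It is an open subset of an affine space of dimension $|\mathcal A|n^2$.

**Policy and value.** The target policy $\pi$ has value $J(\pi)=\mathbb E^\pi\sum_{t\ge1}\gamma^{t-1}R_t$, where $0<\gamma<1$. Its normalized discounted state distribution is $d^\pi$. The marginalized importance sampling (MIS) ratio is
$$w^\pi(a,s)=\frac{d^\pi(s)\pi(a|s)}{\mu(s)b(a|s)}.$$

### 3.2 Markov state abstractions

An abstraction is a surjection $\phi:\mathcal S\to\mathcal X$. We identify it with its partition into *blocks* $\mathcal S_x=\phi^{-1}(x)$. Write $m=|\mathcal X|$, $n_x=|\mathcal S_x|$ and $X_t=\phi(S_t)$. Let $D_x$ be the diagonal projection onto the coordinates in $\mathcal S_x$. The following definitions are those of Hao et al. (2024).

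**Definition 1 (MSA).** $\phi$ is an MSA if, for every $t$, the conditional mean of $R_t$ and the conditional law of $X_{t+1}$ given $(X_1,A_1,\dots,X_t,A_t)$ depend only on $(X_t,A_t)$.

**Definition 2 (Types I and II).** $\phi$ is of type I if the functions $r_a$ and $P_aD_x\mathbf 1$ are constant on blocks, for all $a,x$. It is of type II if $b(a|\cdot)$ and $\mathbb P(A_t=a,X_t=x\mid S_{t+1}=\cdot)$ are constant on blocks, for all $a,x$.

The *abstract MDP* has rewards $\mathbb E(R_t|X_t,A_t)$, transitions $\mathbb P(X_{t+1}|X_t,A_t)$, and the law of $X_1$ as its initial distribution. DSA composes maps of types I and II, each applied to the preceding abstract process.

**Assumption 2 (Retained policies).** Both $\pi$ and $b$ are constant on blocks.

The condition on $\pi$ is $\pi$-irrelevance. The condition on $b$ follows from it when $b$ is state-agnostic, or is $\epsilon$-greedy with respect to $\pi$ as in the experiments of Hao et al. Some condition on $b$ is needed: in a confounded contextual bandit, the constant map satisfies Definition 1 and gives the wrong value. Proposition 1 allows a weaker condition.

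By Lemma 1 below, Definition 1 does not depend on which positive block-constant $b$ is used. We therefore speak of "the MSAs of $\theta$", meaning all partitions that satisfy Definition 1 under uniformly random actions.

## 4 The types of Markov state abstraction

### 4.1 A classification

Let $\mathcal Z=\{\nu:\nu D_x\mathbf 1=0\text{ for all }x\}$ be the space of row vectors that sum to zero on every block. A subspace $\mathcal V$ *splits along* $\phi$ if $\mathcal V_x:=\mathcal VD_x$ is contained in $\mathcal V$ for every $x$.

**Definition 3 (Stable space and type).** Suppose that $\mathcal V$ splits along $\phi$ and that no $\mathcal V_x$ is contained in $\mathcal Z$. Put $\mathcal W=\mathcal V\cap\mathcal Z$. We call $\mathcal V$ *stable* if
$$\mathcal VP_a\subseteq\mathcal V,\qquad \mathcal WP_a\subseteq\mathcal W,\qquad \mathcal Wr_a=0\qquad\text{for all }a.\tag{1}$$
Its *type* is the vector $k$ with $k_x=\dim\mathcal V_x-1$. Let $\mathscr M_k\subseteq\Theta$ be the set of MDPs that have a stable space of type $k$.

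Write $\ell_x=n_x-1-k_x$, $|k|=\sum_xk_x$ and $|\ell|=\sum_x\ell_x$. An observer of the abstract process holds a belief about the ground state, and within block $x$ this belief could vary in $n_x-1$ directions. Under (1) it varies in at most $k_x$ of them, and these have no effect on the abstract future or on mean rewards.

**Lemma 1.** Let $b$ be positive and constant on blocks. Under Assumption 1, $\phi$ is an MSA if and only if a stable space exists. It is of type I if and only if $\mathbb R^n$ is stable, and of type II if and only if there is a stable space with $k=0$.

Each $\mathscr M_k$ has an explicit parameterization. For each $x$, choose a basis of the row vectors supported on $\mathcal S_x$. It consists of one vector $\nu_x$ with sum one, and vectors $\alpha_{x,1},\dots,\alpha_{x,k_x},\beta_{x,1},\dots,\beta_{x,\ell_x}$ with sum zero. Fix $x_0\in\mathcal X$, and form a matrix $G$ from four groups of rows:

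1. all the $\alpha_{x,i}$;
2. the differences $\nu_x-\nu_{x_0}$ for $x\ne x_0$;
3. the single vector $\nu_{x_0}$;
4. all the $\beta_{x,j}$.

Let $\mathcal V$ be the span of groups 1–3. Every candidate space of type $k$ arises in this way. Group 1 spans $\mathcal W$, and groups 1, 2 and 4 span $\mathcal H=\{\nu:\nu\mathbf 1=0\}$. Hence (1) and $P_a\mathbf 1=\mathbf 1$ hold exactly when
$$GP_aG^{-1}=\begin{pmatrix}*&0&0&0\\ *&*&0&0\\ *&*&1&0\\ *&*&0&*\end{pmatrix},\qquad Gr_a=\begin{pmatrix}0\\ *\\ *\\ *\end{pmatrix}.\tag{2}$$

The chosen vectors and the starred entries form a parameter $\xi$ in an affine space $\Xi_k$. Let $\Xi_k^+$ be the open subset on which $G$ is invertible and every $P_a$ is positive. It is nonempty: take each $\nu_x$ uniform, $P_a=\mathbf 1\mathbf 1^\top/n$ and $r_a=0$. The set $\mathscr M_k$ is the image of $\Xi_k^+$ under a rational map.

**Definition 4 (Almost every).** A property holds for *almost every MDP of type $k$* if it holds for all $\xi\in\Xi_k^+$ outside the zero set of a nonzero polynomial.

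**Theorem 1 (Classification).** The MDPs in $\Theta$ for which $\phi$ is an MSA form an algebraic subset of $\Theta$. It equals $\bigcup_k\mathscr M_k$ and has exactly $\prod_xn_x$ irreducible components, namely the Zariski closures of the $\mathscr M_k$. Moreover,
$$\operatorname{codim}\mathscr M_k=|\mathcal A|\big\{m(n-m)+|k||\ell|\big\}-\sum_x(k_x+1)\ell_x,\tag{3}$$
and almost every MDP of type $k$ has no other type.

Two consequences are worth recording.

1. *No type is redundant.* None is a limiting case of the others, and there can be as many as $3^{n/3}$ of them.
2. *The two known types are the largest.* By (3), type II has codimension $(|\mathcal A|m-1)(n-m)$ and type I has codimension $|\mathcal A|m(n-m)$. Every other type has at least the latter codimension.

A positive stochastic matrix is *weakly lumpable* under $\phi$ if the image of its stationary chain is a Markov chain.

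**Corollary 1 (Markov chains).** Let $m\ge2$. The positive stochastic matrices that are weakly lumpable under $\phi$ form an algebraic set with exactly $\prod_xn_x$ irreducible components. Among stochastic matrices, component $k$ has codimension
$$(m-1)(n-m)+\sum_{x\ne y}k_x\ell_y.$$

### 4.2 The reach of iterative state abstraction

Call $k$ a *corner* if $k_x\in\{0,n_x-1\}$ for every $x$. There are at most $2^m$ corners.

**Theorem 2 (Two steps or none).**

- **(a)** Let $k$ be a corner, and let Assumptions 1 and 2 hold. For every MDP of type $k$, $\phi$ is a type-II abstraction followed by a type-I abstraction.
- **(b)** Let $k$ not be a corner. Almost every MDP of type $k$ has exactly two MSAs, the identity and $\phi$. For every positive behavior policy, the identity is its only abstraction of type I or II.

Together with Theorem 1, this has three implications.

1. *The two known types generate $\phi$ whenever it is Markov if and only if all blocks have size at most two.* This is the case in which every type is a corner.
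2. *Depth beyond two gains only a null set within each type.* In case (b), DSA returns the ground state space after any number of iterations.
3. *Other small steps would not help.* In case (b) no MSA lies between the identity and $\phi$. A procedure that remains Markov at every stage must perform all its merges at once.

### 4.3 Finding abstractions of every type

For a word $\omega=a_1\cdots a_j$ of actions, write $P_\omega=P_{a_1}\cdots P_{a_j}$. The empty word gives the identity matrix. Let $\eta$ be the stationary distribution of $P_1$.

**Algorithm 1.** Given $\theta$:

1. Compute $\mathcal V^0=\operatorname{span}\{\eta P_\omega:\text{all }\omega\}$.
2. Compute $\mathcal W^0=\{\nu:\nu P_\omega r_a=0\text{ for all }\omega,a\}$.
3. Compute the orthogonal projectors $\Pi_{\mathcal V^0}$ and $\Pi_{\mathcal W^0}$.
4. Join two states $s\ne s'$ if either projector has a nonzero $(s,s')$ entry. Return the connected components.

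The algorithm is not told $m$, the block sizes or the type.

For the sample version, note that words of length below $n$ suffice. Thus $\mathcal V^0$ is the row space of $\Gamma_1$ and $\mathcal W^0$ is the left kernel of $\Gamma_2$, where
$$\Gamma_1=\sum_{|\omega|<n}(\eta P_\omega)^\top(\eta P_\omega),\qquad \Gamma_2=\sum_{|\omega|<n}\sum_a(P_\omega r_a)(P_\omega r_a)^\top.$$
Both sums can be evaluated in polynomial time by recursion on word length. Evaluate them at the tabular estimate $\hat\theta$. Treat eigenvalues, and then projector entries, as zero when their absolute value is at most $N^{-1/4}$. Call the output $\hat\phi$, and take it to be the identity if any quantity is undefined.

**Theorem 3 (Recovery).** For every $\phi$, every $k$, and almost every MDP of type $k$:

- **(a)** $\phi$ is the unique MSA with the fewest states. Algorithm 1 returns it in $O(|\mathcal A|n^3)$ arithmetic operations.
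- **(b)** Under Assumption 1, $\mathbb P(\hat\phi\ne\phi)\le Ce^{-c\sqrt N}$, where $C,c>0$ depend on $\theta$, $b$ and $R_{\max}$. For any OPE estimator bounded in absolute value by $R_{\max}/(1-\gamma)$, using $\hat\phi$ in place of $\phi$ changes the mean squared error by $O(e^{-c\sqrt N})$.

Part (b) requires no sample splitting. The next result shows that no polynomial-time algorithm can handle all MDPs unless P = NP.

**Theorem 4 (Worst case).** For MDPs in $\Theta$ with two actions and rational entries, it is NP-hard to distinguish between the following cases:

- there is an MSA with two abstract states;
- the identity is the only MSA.

Deciding whether a nontrivial MSA exists is NP-complete.

### 4.4 OPE under every type

**Proposition 1.** Let Assumption 1 hold, let $\mathcal V$ be stable, and let $\pi$ be constant on blocks. Suppose that $\mu B_a\in\mathcal V$ for every $a$, which is true under Assumption 2.

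- **(a)** The abstract MDP has value $J(\pi)$, and its MIS ratio is $w_\phi^\pi=\mathbb E(w^\pi\mid A,X)$. The Q-function-based, MIS and doubly robust estimators are Fisher consistent on the abstract space.
- **(b)** We have $\mathbb E[(w^\pi_\phi)^2]\le\mathbb E[(w^\pi)^2]$. For fixed $\pi\ne b$ satisfying Assumption 2, equality holds throughout type II, and the inequality is strict for almost every MDP of every other type.

The condition $\mu B_a\in\mathcal V$ is vacuous for type I. For type II it is the condition on $b$ in Definition 2.

## 5 A worked example

The smallest type that is not a corner has $n=3$, $m=1$ and $k=1$. Let $0<\delta<1/5$. Under action $a$, draw the next state from $p_a$ regardless of the current state, where
$$p_1=(1-3\delta,\ \delta,\ 2\delta),\qquad p_2=(\delta,\ 1-2\delta,\ \delta).$$
Let $r_1=(1-3\delta,\,1-4\delta,\,0)^\top$ and $r_2=0$, and add independent uniform $\pm1$ noise to the rewards. The behavior policy takes action 1 with probability $\delta$. The target policy always takes action 1.

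**Is there an MSA?** Since $(p_1-p_2)r_1=0$, the space $\operatorname{span}(p_1,p_2)$ is stable for the constant map. All three states can be merged.

**Does DSA find it?** The entries of $r_1$ are distinct, so there is no type-I merge. The ratios $p_1(s)/p_2(s)$ are distinct, hence so are the probabilities $\mathbb P(A_t=1|S_{t+1}=s)$, and there is no type-II merge. DSA keeps all three states.

**What does this cost?** We have $\mu(1)\le2\delta$ and $d^\pi(1)\ge\gamma(1-3\delta)$. Therefore
$$\mathbb E[(w^\pi)^2]\ge\frac{\gamma^2(1-3\delta)^2}{2\delta^2},\qquad \mathbb E[(w^\pi_\phi)^2]=\frac1\delta.$$
Consider the doubly robust estimator (Kallus and Uehara, 2022) with $T=1$ and the true nuisance functions. On the ground space, reward noise alone contributes a variance of $\mathbb E[(w^\pi)^2]/\{N(1-\gamma)^2\}$. On the abstract space, the variance is $\operatorname{Var}(R|A=1)/\{\delta N(1-\gamma)^2\}$, with $\operatorname{Var}(R|A=1)\le5/4$. The ratio of the two variances is at least $2\gamma^2(1-3\delta)^2/(5\delta)$, which is unbounded as $\delta\to0$.

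## 6 Conclusion

An abstraction can be Markov in exactly $\prod_xn_x$ ways. Alternating forward and backward abstraction covers at most $2^m$ of them, and two steps are enough for those. Algorithm 1 handles almost every instance of all of them.

The results concern exact abstractions of tabular MDPs with positive transitions. MDPs with prescribed zeros may have further types. The constants in Theorem 3(b) are not uniform and can deteriorate near the exceptional set. Theorem 4 uses numbers written in binary, so it does not establish strong NP-hardness. Finally, Proposition 1 compares MIS ratios, and we do not claim that abstraction always lowers the mean squared error.

## Appendix: Technical proofs

**Notation.** A subspace is *invariant* if every $P_a$ maps it into itself. The uniform distribution on $\mathcal S$ is $u$.

We repeatedly use the following fact. Suppose a matrix has entries that are rational functions of $\xi$, and has rank at least $j$ at some point of $\Xi_k$ where it is defined. Then some $j\times j$ minor is a nonzero rational function, so the rank is at least $j$ for almost every MDP of type $k$. The test point need not lie in $\Xi_k^+$.

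### A.1 Proof of Lemma 1

For a history $h=(x_1,a_1,\dots,a_{t-1},x_t)$, put
$$\nu_h=\mu D_{x_1}P_{a_1}D_{x_2}\cdots P_{a_{t-1}}D_{x_t}.$$
Since $b$ is constant on blocks, the law of $S_t$ given $h$ and $A_t$ is $\nu_h/(\nu_h\mathbf 1)$. Its law given only $X_t=x$ and $A_t$ is $\mu_x=\mu D_x/(\mu D_x\mathbf 1)$. Hence $\phi$ is an MSA if and only if, for all $a,x,y$ and all $h$ ending in $x$,
$$\nu_hr_a=(\nu_h\mathbf 1)\,\mu_xr_a,\qquad \nu_hP_aD_y\mathbf 1=(\nu_h\mathbf 1)\,\mu_xP_aD_y\mathbf 1.\tag{A.1}$$
Let $\mathcal V^\phi$ be the span of the $\nu_h$. It is the smallest invariant subspace that contains $\mu$ and splits along $\phi$.

Suppose (A.1) holds. By linearity, it holds with $\nu_h$ replaced by any $\nu\in\mathcal V^\phi D_x$. If also $\nu\mathbf 1=0$, it gives $\nu r_a=0$ and $\nu P_a\in\mathcal Z$. Thus $\mathcal V^\phi$ is stable.

Conversely, let $\mathcal V$ be stable. It is preserved by $P^b=\sum_{a,x}b(a|x)D_xP_a$, and it contains some $\nu$ with $\nu\mathbf 1=1$. Hence it contains $\mu=\lim_t\nu(P^b)^t$, and so $\mathcal V^\phi\subseteq\mathcal V$. For $h$ ending in $x$, the vector $\nu_h-(\nu_h\mathbf 1)\mu_x$ lies in $\mathcal W$. Now (1) gives (A.1).

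The space $\mathbb R^n$ is stable exactly when $\mathcal Z$ annihilates every $r_a$ and every $P_aD_y\mathbf 1$. This is the type-I condition. For type II, note that
$$\mathbb P(A_t=a,X_t=x\mid S_{t+1}=s)=b(a|x)\,\frac{(\mu D_xP_a)(s)}{\mu(s)}.$$
These functions are all constant on blocks exactly when $\operatorname{span}\{\mu D_y:y\in\mathcal X\}$ is invariant. Every stable space contains $\mu$, so this span is the only candidate with $k=0$. For it $\mathcal W=0$, so invariance is the same as stability. ∎

### A.2 An auxiliary lemma

**Lemma A.1.** For almost every MDP of type $k$, with $\mathcal V$ and $\mathcal W$ as in (2):

- **(a)** The only invariant subspaces not contained in $\mathcal H$ are $\mathcal V$ and $\mathbb R^n$.
- **(b)** The only invariant subspaces annihilated by every $r_a$ are $0$ and $\mathcal W$.
- **(c)** Let $s\ne s'$ lie in $\mathcal S_x$. If $\ell_x\ge1$, then $\Pi_{\mathcal V}(s,s')\ne0$. If $k_x\ge1$, then $\Pi_{\mathcal W}(s,s')\ne0$.

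*Proof.* Let $\mathfrak A$ be the space of all matrices that vanish on the zero blocks of (2). It is closed under multiplication and contains $M_a=GP_aG^{-1}$.

Consider a test point where $M_1$ is diagonal with distinct entries, and $M_2$ has a one in every permitted position. By Lagrange interpolation, each diagonal matrix unit $E_{ii}$ is a polynomial in $M_1$ of degree below $n$. Also $E_{ii}M_2E_{jj}=E_{ij}$ for each permitted position. Thus the matrices $M_1^pM_2M_1^q$, $0\le p,q<n$, span $\mathfrak A$ at this point, and hence almost everywhere.

When they do, any invariant subspace, written in the basis $G$, is preserved by every permitted $E_{ij}$. The units $E_{ii}$ show that it is spanned by rows of $G$. The other units show that if it contains one row of a group, it contains the whole group.

A subspace of this form that is not contained in $\mathcal H$ contains group 3. By the third block row of (2), it then contains groups 1 and 2. This proves (a). Almost everywhere, the starred entries of $Gr_1$ are all nonzero, so an invariant subspace annihilated by $r_1$ can contain only rows of group 1. This proves (b).

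For (c), the entries of both projectors are rational in $\xi$, so it suffices to make each required entry nonzero at one point. Both projectors are block diagonal.

- If $k_x\ge1$, the $x$-block of $\Pi_{\mathcal W}$ has row sums zero and trace $k_x>0$. It therefore has a nonzero off-diagonal entry.
- If $\ell_x\ge1$, take $\nu_x$ uniform. The $x$-block of $\Pi_{\mathcal V}$ then has row sums one and trace $k_x+1<n_x$. It too has a nonzero off-diagonal entry.

Permuting the columns of $G$ within $\mathcal S_x$ moves such an entry to any prescribed position $(s,s')$. ∎

### A.3 Proof of Theorem 1

**Decomposition.** Take $b$ uniform. Then $\mu$ is a rational function of $\theta$ with no poles on $\Theta$. After clearing denominators, (A.1) is a family of polynomial equations, so the set in question is algebraic. By Lemma 1 it equals $\bigcup_k\mathscr M_k$, and hence it also equals the union of their Zariski closures in $\Theta$.

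**Irreducibility.** Suppose a product $fg$ of polynomials vanishes on $\mathscr M_k$. Its pullback is a rational function on $\Xi_k$ that vanishes on the nonempty open set $\Xi_k^+$, so it is identically zero. One of the two factors then pulls back to zero, and so vanishes on $\mathscr M_k$.

**No closure contains another.** Let $\mathcal O^\phi$ be the smallest space of column vectors that contains $\mathbf 1$ and all $r_a$, and is preserved by all $P_a$ and $D_x$. If $\mathcal V$ is stable, then $\mathcal V^\phi\subseteq\mathcal V$ and $\mathcal W$ annihilates $\mathcal O^\phi$. Therefore, on $\mathscr M_k$,
$$\dim\mathcal V^\phi D_x\le k_x+1,\qquad \dim D_x\mathcal O^\phi\le n_x-k_x\qquad\text{for all }x.\tag{A.2}$$
These bounds express the vanishing of minors that are rational in $\theta$ with no poles on $\Theta$. They therefore hold on the closure of $\mathscr M_k$ too.

For almost every MDP of type $k$, Lemma A.1(a) gives $\mathcal V^\phi=\mathcal V$. The annihilator of $\mathcal O^\phi$ is invariant, is annihilated by every $r_a$, and contains $\mathcal W$. By Lemma A.1(b) it equals $\mathcal W$. Thus
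$$\text{both bounds in (A.2) are equalities for almost every MDP of type }k.\tag{A.3}$$
If such an MDP lies in the closure of $\mathscr M_{k'}$, the first bound gives $k_x\le k'_x$ and the second gives $k_x\ge k'_x$. Hence $k'=k$. This identifies the components and proves the last assertion of the theorem.

**Dimension.** The candidate spaces $\mathcal V$ of type $k$ form an open subset of a product of Grassmannians, of dimension $\sum_x(k_x+1)\ell_x$. For fixed $\mathcal V$, the number of starred entries in (2) per action is
$$|k|^2+m(|k|+m-1)+|\ell|(n-1)+(m+|\ell|)=n^2-m(n-m)-|k||\ell|,$$
where we used $n=m+|k|+|\ell|$. The pairs $(\mathcal V,\theta)$ with $\mathcal V$ stable of type $k$ thus form a nonempty open semialgebraic subset of an affine bundle. Its dimension is
$$\sum_x(k_x+1)\ell_x+|\mathcal A|\{n^2-m(n-m)-|k||\ell|\}.$$
The projection $(\mathcal V,\theta)\mapsto\theta$ has image $\mathscr M_k$. It is injective on the semialgebraic subset where $\mathcal V=\mathcal V^\phi(\theta)$, and this subset is dense by (A.3). So $\mathscr M_k$ has the same dimension. Subtracting from $|\mathcal A|n^2$ gives (3). ∎

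### A.4 Proof of Corollary 1

Lemma 1, the parameterization and Section A.3 apply to a single matrix $P$ without rewards. The only step that needs a new argument is (A.3), and it suffices to verify it at one point.

Choose $G$ with every $\nu_x$ uniform, so that $u\in\mathcal V$. Fix $x$ and put $v=uD_x-(uD_x\mathbf 1)u$. Then $v\in\mathcal V\cap\mathcal H$, and $v\notin\mathcal Z$ because $m\ge2$.

Extend a basis of $\mathcal W$ to a basis of $\mathcal V\cap\mathcal H$ containing $v$. Replace $v$ in this basis by $v$ minus the sum of the other members. In the new basis all coordinates of $v$ equal one. Adjoin $u$ and all the vectors $\beta_{y,j}+v$ to obtain a basis of $\mathbb R^n$. The only members of this basis that lie in $\mathcal Z$ are those spanning $\mathcal W$.

Let $P$ have this basis as left eigenvectors, with $uP=u$ and with distinct small eigenvalues on the other members. Those members span $\mathcal H$, so $P\mathbf 1=\mathbf 1$. The matrix $P$ is close to $\mathbf 1u$ and hence positive. Its stationary distribution is $u$, and $\mathcal V$ is stable.

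The vector $uD_x$ has a nonzero coordinate on every eigenvector in $\mathcal V$. Its images under powers of $P$ therefore span $\mathcal V$, so $\mathcal V^\phi=\mathcal V$. The annihilator of $\mathcal O^\phi$ is invariant, so it is spanned by eigenvectors. It contains $\mathcal W$ and lies in $\mathcal Z$, so it equals $\mathcal W$. This proves (A.3).

For the codimension, omit the $m+|\ell|$ reward entries from the count in Section A.3 and subtract from $n(n-1)$. The result is $(m-1)(n-m)+|k||\ell|-\sum_xk_x\ell_x$. ∎

### A.5 Proof of Theorem 2

**(a)** Let $\psi$ merge each block with $k_x=0$ and leave all other states separate. On the remaining blocks $\mathcal V_x$ is the full coordinate space. Hence $\mathcal V$ splits along $\psi$ into lines, each spanned by a vector of sum one. It is thus stable for $\psi$ with type $0$, and $\psi$ is of type II by Lemma 1.

For a block $y$ of $\psi$, let $\mu_y\in\mathcal V$ be $\mu$ conditioned on $y$. In the abstract MDP of $\psi$, state $y$ has reward $\mu_yr_a$ and moves into $\mathcal S_x$ with probability $\mu_yP_aD_x\mathbf 1$. If $y$ and $y'$ lie in the same block of $\phi$, then $\mu_y-\mu_{y'}\in\mathcal W$. By (1), these quantities agree for $y$ and $y'$. The remaining map is therefore of type I.

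**(b)** Take an MDP satisfying Lemma A.1. Let $\psi$ be any MSA, let $\mathcal V'$ be any stable space for it, and let $\mathcal W'$ be the corresponding subspace with zero sums on the blocks of $\psi$. By Lemma A.1(a) and (b),
$$\mathcal V'\in\{\mathcal V,\mathbb R^n\},\qquad \mathcal W'\in\{0,\mathcal W\}.\tag{A.4}$$
The number of blocks of $\psi$ is $\dim\mathcal V'-\dim\mathcal W'$.

Both spaces split along $\psi$, so their projectors are block diagonal for $\psi$. Lemma A.1(c) now gives two facts. If $\mathcal V'=\mathcal V$, every $\mathcal S_x$ with $\ell_x\ge1$ lies in one block of $\psi$. If $\mathcal W'=\mathcal W$, the same holds for every $\mathcal S_x$ with $k_x\ge1$.

Since $k$ is not a corner, some $x^*$ has $k_{x^*}\ge1$ and $\ell_{x^*}\ge1$. There are four cases for $(\mathcal V',\mathcal W')$.

- **$(\mathbb R^n,0)$.** Then $\psi$ has $n$ blocks and is the identity.
- **$(\mathcal V,\mathcal W)$.** Each block of $\phi$ lies in one block of $\psi$, and $\psi$ has $m$ blocks. Hence $\psi=\phi$.
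- **$(\mathcal V,0)$.** The set $\mathcal S_{x^*}$ lies in one block of $\psi$. Then $\alpha_{x^*,1}\in\mathcal W'$, a contradiction.
- **$(\mathbb R^n,\mathcal W)$.** Again $\mathcal S_{x^*}$ lies in one block of $\psi$. Then $\beta_{x^*,1}\in\mathcal W'$, a contradiction.

So $\phi$ is the only nontrivial MSA, and $\mathcal V$ is its only stable space. By Lemma 1, an abstraction of type I has the stable space $\mathbb R^n$. An abstraction of type II retains $b$ by definition, so it has a stable space of type $0$. Since $\mathcal V$ is neither, only the identity is of type I or II. ∎

### A.6 Proof of Theorem 3

**(a)** Take an MDP satisfying Lemma A.1. Statement (A.4) holds for every $k$. It shows that each MSA has at least $\dim\mathcal V-\dim\mathcal W=m$ blocks, with equality only if $(\mathcal V',\mathcal W')=(\mathcal V,\mathcal W)$. As in Section A.5, the MSA is then $\phi$.

We have $\eta=\lim_t\nu_{x_0}P_1^t\in\mathcal V$. Thus $\mathcal V^0$ is an invariant subspace of $\mathcal V$ that is not contained in $\mathcal H$, and so $\mathcal V^0=\mathcal V$. The space $\mathcal W^0$ is the largest invariant subspace annihilated by every $r_a$, and so $\mathcal W^0=\mathcal W$.

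Both projectors vanish between different blocks of $\phi$. By Lemma A.1(c), any two states in the same block are joined. The output is therefore $\phi$.

To compute $\mathcal V^0$, maintain a basis in echelon form and apply each $P_a$ to each newly added vector. At most $n$ vectors are added, and each multiplication and reduction costs $O(n^2)$. The same procedure on column vectors computes the annihilator of $\mathcal W^0$. The projectors cost $O(n^3)$.

**(b)** Every state-action pair has positive probability. Apply Hoeffding's inequality across trajectories to the within-trajectory averages of counts and rewards. For small $\varepsilon$, this gives
$$\mathbb P(\|\hat\theta-\theta\|>\varepsilon)\le C_1e^{-c_1N\varepsilon^2}.$$
Put $\tau=N^{-1/4}$ and $\varepsilon=c_2\tau$. For large $N$, all nonzero eigenvalues of $\Gamma_1,\Gamma_2$ and all nonzero projector entries exceed $2\tau$ in absolute value.

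The matrices $\Gamma_i$ are smooth in $\theta$. On the event $\|\hat\theta-\theta\|\le\varepsilon$, their errors are thus below $\tau/2$ if $c_2$ is small. By Weyl's inequality, thresholding selects the correct ranks. By the Davis–Kahan theorem, the estimated projectors have error $O(\varepsilon)$, which is below $\tau/2$ after decreasing $c_2$. Thresholding their entries then gives the correct graph.

This proves the probability bound, after enlarging $C$ to cover small $N$. The two OPE estimators coincide when $\hat\phi=\phi$. Otherwise their squared errors are at most $4R_{\max}^2/(1-\gamma)^2$. ∎

### A.7 Proof of Theorem 4

**Membership in NP.** Given $\phi$, compute $\mathcal V^\phi$ and test whether it is stable. By Section A.1, this decides whether $\phi$ is an MSA. A basis can be chosen among the $\nu_h$ with histories of length at most $n$, so the test takes polynomial time.

**A covariance condition.** Take rational points $(v_s,r_s)$ for $s\in\mathcal S$, and a rational $c>\max_s|v_s|$. Let every row of $P_1$ be uniform, and let every row of $P_2$ be proportional to $(c+v_s)_s$. Let the reward in state $s$ be $r_s$ under both actions.

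The next state depends only on the current action, so every partition satisfies the transition part of Definition 1. The reward part holds exactly when, on each block $B$, the two row distributions give the same conditional mean reward. This is equivalent to
$$F(B):=|B|\sum_{s\in B}v_sr_s-\Big(\sum_{s\in B}v_s\Big)\Big(\sum_{s\in B}r_s\Big)=0.$$

**The reduction.** We reduce from PARTITION, which is NP-complete (Karp, 1972). An instance consists of positive integers $c_1,\dots,c_q$ with sum $2C$, and asks whether some of them sum to $C$.

Call $1,\dots,q$ the *items*. Add two indices $y=q+1$ and $z=q+2$, with $c_y=c_z=-C$. For each $i\le q+2$, create a pair of states at the points
$$o_i\pm(\lambda_i,\ c_i/\lambda_i).$$
Here $o_i=(0,0)$ for the items, $o_y=(1,0)$ and $o_z=(0,1)$. There are $n=2q+4$ states.

For $B\subseteq\mathcal S$, let $\kappa_i\in\{0,1,2\}$ be the number of states of pair $i$ in $B$. Let $\sigma_i\in\{0,\pm1\}$ be the sum of their signs. Then
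$$F(B)=|B|\Big(\sum_i\kappa_ic_i+\frac{\sigma_yc_y}{\lambda_y}+\sigma_z\lambda_z\Big)-\Big(\kappa_y+\sum_i\sigma_i\lambda_i\Big)\Big(\kappa_z+\sum_i\frac{\sigma_ic_i}{\lambda_i}\Big).$$
This is a combination of the monomials $1$, $\lambda_i^{\pm1}$ and $\lambda_i/\lambda_j$ for $i\ne j$. Its coefficients are integers of absolute value at most $10nC$.

Set $\Lambda=10nC+1$ and $\lambda_i=\Lambda^{e_i}$, where $e_i=i+(q+3)i^2$. These numbers have polynomial length. For $0\le j<i\le q+2$, the difference
$$e_i-e_j=(i-j)\{1+(q+3)(i+j)\}$$
determines $i-j$ through its residue modulo $q+3$, and then determines $i+j$. The monomials thus become distinct powers of $\Lambda$. No nonzero coefficient is divisible by $\Lambda$. By considering the lowest power with a nonzero coefficient, we see that $F(B)=0$ if and only if all coefficients vanish.

**The possible blocks.** Suppose $|B|\ge2$ and $F(B)=0$. The coefficient of $\lambda_i/\lambda_j$ is $-\sigma_i\sigma_jc_j$, so at most one $\sigma_i$ is nonzero. We exclude each possibility.

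- If $\sigma_y\ne0$, the coefficient of $1/\lambda_y$ is $\sigma_yc_y(|B|-1)\ne0$.
- If $\sigma_z\ne0$, the coefficient of $\lambda_z$ is $\sigma_z(|B|-1)\ne0$.
- If $\sigma_i\ne0$ for an item $i$, the coefficients of $\lambda_i^{\pm1}$ force $\kappa_y=\kappa_z=0$. The constant term is then $|B|\sum_j\kappa_jc_j-c_i>0$.

Hence $B$ is a union of pairs. For any nonempty union of pairs,
$$F(B)=|B|\sum_i\kappa_ic_i-\kappa_y\kappa_z.$$
This is positive if $B$ contains neither pair $y$ nor pair $z$. It is at most $-4$ if $B$ contains both. If $B$ contains exactly one of them, it vanishes if and only if the $c_i$ of the items in $B$ sum to $C$.

If the instance has no solution, every block of an MSA is therefore a singleton. If it has a solution, group the pairs of that solution with pair $y$, and the remaining items with pair $z$. This is an MSA with two states. ∎

### A.8 Proof of Proposition 1

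Under Assumption 2, Section A.1 gives $\mu\in\mathcal V$, and hence $\mu B_a\in\mathcal V$.

**(a)** We have $\mu=\sum_a\mu B_a\in\mathcal V$. Since $\pi$ is constant on blocks, its transition matrix $P^\pi$ preserves $\mathcal V$. Under $\pi$, the law of $S_t$ given $X_t=x$ and $A_t=a$ is therefore a probability vector in $\mathcal V_x$. In the data, the corresponding law is proportional to $\mu B_aD_x$ and also lies in $\mathcal V_x$.

The two laws differ by an element of $\mathcal W$. By (1), they give the same mean reward and the same law of $X_{t+1}$. By induction on $t$, the abstract MDP reproduces the law of $(X_t,A_t)$ and the mean of $R_t$ under $\pi$. Its value is thus $J(\pi)$, and its MIS ratio is
$$\frac{\sum_{s\in\mathcal S_x}d^\pi(s)\pi(a|s)}{\sum_{s\in\mathcal S_x}\mu(s)b(a|s)}=\mathbb E(w^\pi\mid A=a,X=x).$$
The population versions of the three estimators use only the law of $(X,A,X')$ and the conditional mean rewards. They return the value of the abstract MDP, which is $J(\pi)$.

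**(b)** The inequality is Jensen's. Under Assumption 2, equality holds exactly when $d^\pi/\mu$ is constant on blocks. If $k=0$, this is the case because $d^\pi$ and $\mu$ both lie in $\mathcal V$.

For $k\ne0$, equality is a system of rational identities in $\xi$, so it suffices to violate it at one point. Choose $\mathcal V$ containing $u$, and a nonzero $v\in\mathcal W$. Put $f_a(s)=\pi(a|s)/b(a|s)-1$. For small $\varepsilon>0$, let
$$P_a=\mathbf 1u+\varepsilon f_av,\qquad r_a=0.$$
The functions $f_a$ are constant on blocks, so $\mathcal WP_a=0$ and $\mathcal V$ is stable.

Here $P^b=\mathbf 1u$, so $\mu=u$. Also $P^\pi=\mathbf 1u+\varepsilon\chi v$, where $\chi(s)=\sum_a\pi(a|s)^2/b(a|s)-1$. The function $\chi$ is nonnegative and constant on blocks, and it is not identically zero because $\pi\ne b$. Since $vP^\pi=0$, we obtain
$$d^\pi=u+\gamma\varepsilon(u\chi)\,v,\qquad u\chi>0.$$
The vector $v$ is nonzero and sums to zero on every block. Hence $d^\pi/\mu$ is not constant on blocks. ∎
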